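\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Iteration-complexity of the non-monotone boosted DC algorithm under the best DC decomposition of a smooth function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ferreira, Santos and Souza proved $O(\epsilon^{-2})$ iteration-complexity bounds for the non-monotone boosted DC algorithm (nmBDCA), and asked which DC decomposition is computationally best. We determine how far the best decomposition can lower the exponent. Fix the dimension $n$, and consider objectives with bounded initial gap and bounded derivatives of orders $2,\dots,p+1$. Let the decomposition be chosen with full knowledge of the objective, the initial point, the accuracy and the parameters of the method. The worst-case number of iterations needed to reach a gradient of norm at most $\epsilon$ is then of order $\epsilon^{-(q+1)/q}$, where $q=p$ if $n=1$ and $q=\min\{p,3\}$ if $n\ge2$. Thus, already in the plane, no degree of smoothness gives an order better than $\epsilon^{-4/3}$. The lower bounds hold for all decompositions, differentiable or not, and they are attained by differentiable ones. We assume that the line search tolerances depend only on the objective and the past points, and that they satisfy a growth condition. This covers the monotone search, prescribed summable tolerances and prescribed vanishing relative tolerances. The cost of finding the decomposition and of solving the subproblems is not counted.
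\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C26, 65K05, 90C60.

\section{Introduction}

We consider the DC problem
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ \phi(x)=g(x)-h(x),
\end{equation}
in which $g,h:\R^n\to\R$ are strongly convex and need not be differentiable. The DC algorithm (DCA) linearizes $h$ and minimizes the resulting convex function; see \cite{PL}. Its boosted version (BDCA) prolongs each DCA step by a line search \cite{AFV,AV}. Ferreira, Santos and Souza \cite{FSS} made this search non-monotone, so that both components may be non-differentiable. They showed that their method, nmBDCA, produces a DCA step of length at most $\epsilon$ within $O(\epsilon^{-2})$ iterations. If $\phi$ is differentiable and $\nabla g$ is Lipschitz, the same order follows for reaching $\|\nabla\phi(x^k)\|\le\epsilon$.

The exponent $2$ is known to be sharp when the decomposition is part of the data; see \cite{AKZ,GT} for DCA and \cite{An} for BDCA, as well as \cite{AKT} for the constants with a fixed boost. The example in \cite{An} persists under a Lipschitz Hessian. However, these examples pair the objective with an unfavorable decomposition. In \cite{An,GT} the objective is even convex, so the first subproblem already yields a small gradient if $h$ is a small multiple of $\|x\|^2$.

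Every DC function has infinitely many decompositions. After observing their influence on nmBDCA numerically, the authors of \cite[Section~6]{FSS} ask which one is computationally best. Criteria for comparing decompositions include domination \cite{AH,BL} and the metric induced by $\nabla^2g$ \cite{Niu}. These works do not determine how many iterations remain necessary after the best choice.

The aim of this paper is to find that number, in the worst case over smooth objectives and up to a constant factor. Suppose that the derivatives of $\phi$ of orders $2,\dots,p+1$ and the initial gap are bounded by $1$. For fixed $n$, and under conditions (R1) and (R2) of Section~\ref{sec:alg} on the tolerances, Theorem~\ref{th:main} gives the following orders:
\[
\begin{array}{c|cccc}
 & p=1 & p=2 & p=3 & p\ge4\\ \hline
n=1 & \epsilon^{-2} & \epsilon^{-3/2} & \epsilon^{-4/3} & \epsilon^{-(p+1)/p}\\
n\ge2 & \epsilon^{-2} & \epsilon^{-3/2} & \epsilon^{-4/3} & \epsilon^{-4/3}
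\end{array}
\]
For comparison, $\epsilon^{-(p+1)/p}$ is the complexity of regularized $p$-th order methods \cite{BGMST}, and it is the optimal dimension-free oracle complexity \cite{CDHS}. Hence, for $n\ge2$, a decomposition can give nmBDCA the iteration count of a third-order method, but not that of a fourth-order method. The decompositions that attain these orders are tailored to the instance and to $\epsilon$. Their role is to show that the lower bounds are sharp, and we do not propose them for computation.

The proofs begin by characterizing the segments that can be DCA steps. The lower bound $\epsilon^{-4/3}$ comes from a curved valley. Counting the segments of a descent path in such a valley is an idea used by Jarre \cite{Jarre}. Here we must also control the height that a non-monotone search can regain. The other lower bound is a one-dimensional example in the spirit of \cite{CGT}.

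The upper bound $\epsilon^{-4/3}$ rests on a property of cubic polynomials: from any point, one can descend along a straight segment either to a critical point or to any prescribed distance. We apply it to the cubic Taylor model with a quadratic regularization. Local minima of cubics and of such models were studied in \cite{AZ,SZ}. We then show that the resulting path seldom returns near itself, which allows a single decomposition to generate all of it. This last step cuts segments by hyperplanes, as in binary space partitions \cite{PY}.

Section~\ref{sec:pre} contains definitions and elementary facts. Section~\ref{sec:alg} recalls the algorithm and states the main theorem. The lower bounds, with $g$ possibly non-differentiable, are proved in Section~\ref{sec:low}. The upper bounds, with $g$ continuously differentiable, are proved in Section~\ref{sec:up}. We close with some open questions.

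\section{Preliminaries}\label{sec:pre}

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Vectors carry the Euclidean norm, and the derivatives $D^j\phi$ carry the induced multilinear norm.

\begin{definition}
For integers $n,p\ge1$, the class $\F_{n,p}$ consists of all $\phi\in C^{p+1}(\R^n)$ such that $\phi(0)-\inf\phi\le1$ and $\|D^j\phi(x)\|\le1$ for all $x$ and $2\le j\le p+1$. A \emph{decomposition} of $\phi$ is a pair $g,h:\R^n\to\R$ with $\phi=g-h$, both strongly convex with some modulus $\sigma>0$.
\end{definition}

Let $\phi\in C^2(\R^n)$, and let $[x,y]$ be an oriented segment of length $\ell>0$ and unit direction $\tau$. Its \emph{profile} is $f(t):=\phi(x+t\tau)$. Set
\begin{equation}\label{eq:alpha}
\alpha(x,y):=f'(0)+\int_0^\ell (f'')_+\,dt=f'(\ell)+\int_0^\ell (f'')_-\,dt .
\end{equation}

\begin{definition}
The segment $[x,y]$ is \emph{admissible} if $\alpha(x,y)<0$.
\end{definition}

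For $0\le a\le b\le\ell$ we have $f'(a)+\int_a^b(f'')_+\le\alpha(x,y)$. Hence subsegments of an admissible segment are admissible, and $f'<0$ on $[0,\ell]$. Adding the two expressions in \eqref{eq:alpha}, we also see that an admissible segment satisfies
\begin{equation}\label{eq:tv}
\int_0^\ell|f''|\,dt<|f'(0)|+|f'(\ell)| .
\end{equation}

\begin{definition}
A finite family of compact sets $K_i\subset\R^n$ is \emph{separable} if there are affine functions $a_i$ such that $a_i>a_j$ on $K_i$ whenever $j\ne i$.
\end{definition}

\begin{lemma}\label{le:sep}
A finite family of compact sets is separable in each of the following cases:
\begin{enumerate}
\item[(i)] its members lie in distinct open cells of a finite arrangement of hyperplanes;
\item[(ii)] it is partitioned into separable groups whose unions form a separable family.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write the hyperplanes as $\{l_s=0\}$ with $l_s$ affine. Let $a_i$ be the affine function that equals $\sum_s|l_s|$ on the cell of $K_i$. For (ii), add to the affine function of each group a small positive multiple of the affine functions that separate its members. By compactness, the strict inequalities between groups persist.
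\end{proof}

\section{Non-monotone BDCA and the choice of the decomposition}\label{sec:alg}

\subsection{The algorithm}

The parameters $\lambda_{-1}>0$, $\rho>0$ and $\zeta\in(0,1)$ are arbitrary but fixed. After a translation, the initial point is $x^0=0$. Iteration $k$ of nmBDCA \cite{FSS} is as follows.

\begin{description}
\item[Step 1.] Pick $w^k\in\partial h(x^k)$, and let $y^k$ be the minimizer of $g-\langle w^k,\cdot\rangle$.
\item[Step 2.] Put $d^k:=y^k-x^k$, and stop if $d^k=0$. Otherwise take a tolerance $\nu_k\ge0$. Let $\lambda_k$ be the first number $\lambda$ in the list $\lambda_{k-1},\zeta\lambda_{k-1},\zeta^2\lambda_{k-1},\dots$ such that
\begin{equation}\label{eq:ls}
\phi(y^k+\lambda d^k)\le\phi(y^k)-\rho\lambda^2\|d^k\|^2+\nu_k,
\end{equation}
and put $x^{k+1}:=y^k+\lambda_kd^k$.
\end{description}

The next proposition is all that the lower bounds use about the decomposition. Its converse is contained in Proposition~\ref{pr:real}.

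\begin{proposition}\label{pr:nec}
Let $\phi\in C^2(\R^n)$. For every decomposition and every choice of $w^k$, if $d^k\ne0$, then $[x^k,y^k]$ is admissible. In particular, the line search terminates.
\end{proposition}
\begin{proof}
Let $\ell$, $\tau$ and $f$ be the length, direction and profile of $[x^k,y^k]$. Put
\[
\bar g(t):=g(x^k+t\tau)-t\langle w^k,\tau\rangle,\qquad \bar h(t):=h(x^k+t\tau)-t\langle w^k,\tau\rangle .
\]
Then $f=\bar g-\bar h$, the function $\bar g$ is minimal at $\ell$, and $\bar h$ is minimal at $0$. As measures on $(0,\ell)$, we have $\bar g''\ge\sigma$ and $\bar g''=f''+\bar h''\ge f''+\sigma$. Thus $\bar g''\ge(f'')_++\sigma$. Since $\bar g'(0^+)=f'(0)+\bar h'(0^+)\ge f'(0)$, we obtain
\[
0\ge\bar g'(\ell^-)\ge f'(0)+\int_0^\ell(f'')_+\,dt+\sigma\ell .
\]
So the segment is admissible. Consequently $f'(\ell)<0$, and \eqref{eq:ls} holds for all small $\lambda>0$.
\end{proof}

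\subsection{Rules for $\nu_k$ and the main theorem}

We fix a rule for the tolerances. The upper bounds use only the first of the following conditions, and the lower bounds use only the second.

\begin{description}
\item[(R1)] The number $\nu_k\ge0$ is a function of $\phi$ and of $x^0,y^0,\dots,x^k,y^k$.
\item[(R2)] There are $\bar\nu\ge0$ and a non-negative sequence $\omega_k\to0$, independent of the problem, such that every run with $\phi(x^0)-\inf\phi\le1$ satisfies
\[
\sum_{k<N}\big(\nu_k-\omega_k\|d^k\|^2\big)_+\le\bar\nu\sqrt N\qquad\text{for all }N\ge1 .
\]
\end{description}

\begin{remark}
Both conditions hold for the monotone search $\nu_k\equiv0$ and for every prescribed sequence that is summable or is $O(k^{-1/2})$. They hold for the rules $\nu_k=\omega\|d^k\|^2/(k+1)$ and $\nu_k=\omega\|d^k\|^2/\ln(k+2)$ of \cite{FSS}. They also hold for the Zhang--Hager rule \cite{ZH} with prescribed $\nu_0$ and prescribed weights bounded away from $1$, because $\sum\nu_k$ is then uniformly bounded; see \cite[Section~3.2]{FSS}. We do not claim (R2) for the max-type rule of \cite{GLL}, nor (R1) for rules that involve $\sigma$.
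\end{remark}

\begin{definition}
Let $N_\epsilon(\phi)$ be the least $k$ such that $\|\nabla\phi(x^k)\|\le\epsilon$ for some decomposition of $\phi$ and some choice of subgradients.
\end{definition}

We use the gradient because $\|d^k\|$ cannot serve to compare decompositions. Adding a large quadratic to both components makes $\|d^0\|$ as small as we wish.

\begin{theorem}\label{th:main}
Assume {\rm(R1)} and {\rm(R2)}, and let $n,p\ge1$. Set $q:=p$ if $n=1$ and $q:=\min\{p,3\}$ if $n\ge2$. There are $c,C,\epsilon_0>0$ such that
\[
c\,\epsilon^{-(q+1)/q}\le\sup_{\phi\in\F_{n,p}}N_\epsilon(\phi)\le C\,\epsilon^{-(q+1)/q},\qquad 0<\epsilon\le\epsilon_0 .
\]
The constants depend only on $n,p,\lambda_{-1},\rho,\zeta$ and the data in {\rm(R2)}.
\end{theorem}

The theorem follows by combining Theorems~\ref{th:low1}, \ref{th:low2} and \ref{th:up}.

\section{Lower bounds: $g$ possibly non-differentiable}\label{sec:low}

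In this section the decomposition and the subgradients are arbitrary. Let $0<\epsilon\le1/16$ and set
\[
\Lambda:=1+\lambda_{-1},\qquad R:=\frac1{16\epsilon},\qquad \chi(t):=-\frac14\sin(16\epsilon t).
\]
Then $|\chi^{(j)}|\le4\epsilon$ for all $j\ge1$, and $|\chi'|\ge2\epsilon$ on $[-R,R]$. Note also that $x^{k+1}-x^k=(1+\lambda_k)d^k$ with $1+\lambda_k\le\Lambda$.

\subsection{A bound valid in every dimension}

\begin{theorem}\label{th:low1}
Let $n,p\ge1$, and let the tolerances be arbitrary. For all sufficiently small $\epsilon$ there is $\phi\in\F_{n,p}$ with $N_\epsilon(\phi)\ge\epsilon^{-(p+1)/p}/(640\pi\Lambda)$.
\end{theorem}
\begin{proof}
Let $r:=\epsilon^{1/p}$ and $\phi(x):=F(x_1)$, where $F(t):=\chi(t)+\frac14r^{p+1}\sin(t/r)$. We have $|F|\le1/2$ and $|F^{(j)}|\le1$ for $2\le j\le p+1$, so $\phi\in\F_{n,p}$. Moreover, $|F'|\le5\epsilon$ everywhere and $|F'|>\epsilon$ on $[-R,R]$.

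By Proposition~\ref{pr:nec} and \eqref{eq:tv}, the integral of $|F''|$ between $x^k_1$ and $y^k_1$ is less than $10\epsilon$. On any interval of length $2\pi r$, the integral of $|F''|$ is at least $\epsilon-128\pi r\epsilon^2$, which is at least $\epsilon/2$ for small $\epsilon$. Therefore $|d^k_1|\le40\pi r$. So at least $R/(40\pi r\Lambda)$ iterations are needed for $x_1^k$ to leave $[-R,R]$.
\end{proof}

\subsection{A bound valid for every degree of smoothness}

On $\R^2$ define
\begin{equation}\label{eq:valley}
W(x):=-\kappa\cos(x_2-\cos x_1),\qquad \phi(x):=W(x)+\chi(x_1).
\end{equation}
Here $\kappa=\kappa(p)\in(0,1/4]$ is so small that $\|D^jW\|\le1/2$ for $2\le j\le p+1$. Then $|\phi|\le1/2$ and $\phi\in\F_{2,p}$. Since $\langle\nabla\phi(x),(1,-\sin x_1)\rangle=\chi'(x_1)$, we have
\begin{equation}\label{eq:slab}
\|\nabla\phi(x)\|>\epsilon\qquad\text{whenever }|x_1|\le R .
\end{equation}

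The next lemma shows that a straight descent must lose height, and that a short boost regains only a fraction of this loss.

\begin{lemma}\label{le:valley}
There are $C_0,\epsilon_0>0$ and an integer $K\ge4$, depending only on $p$, with the following property. Let $\epsilon\le\epsilon_0$, and let the function $\phi$ in \eqref{eq:valley} be non-increasing along a segment $[x,y]$ of length $\ell>0$. Put $\delta:=\phi(x)-\phi(y)$. Then:
\begin{enumerate}
\item[(i)] $\ell\le C_0$ and $\ell^K\le C_0\delta$;
\item[(ii)] $\ell^4\le C_0\delta$ if $|\cos x_1|\ge1/2$;
\item[(iii)] $\phi(y+\lambda(y-x))-\phi(y)\le C_0\lambda^2\delta$ for all $\lambda\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $c$ and $C$ denote positive constants that depend only on $p$.

Along a line $x+t\tau$ with $\|\tau\|=1$, we have $W=-\kappa\cos s(t)$, where $s(t)=x_2+t\tau_2-\cos(x_1+t\tau_1)$. The function $s$ is analytic and not constant. So the same is true of $\cos s$, and some derivative of $\cos s$ at $0$ is non-zero. If $\cos x_1\ne0$, then
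\[
(s'(0),s''(0))=(\tau_2+\tau_1\sin x_1,\ \tau_1^2\cos x_1)\ne(0,0).
\]
The first two derivatives of the cosine have no common zero. Hence, in this case, $\cos s(t)-\cos s(0)$ vanishes at $0$ to order at most four. Now $W$ is $2\pi\mathbb Z^2$-periodic and the derivatives of $\chi$ are bounded by $4\epsilon$. By compactness, there is $K\ge4$ such that, for small $\epsilon$, every profile $f(t)=\phi(x+t\tau)$ satisfies
\begin{equation}\label{eq:nondeg}
\max_{1\le j\le K}|f^{(j)}(0)|\ge c,\qquad\text{and}\qquad \max_{1\le j\le4}|f^{(j)}(0)|\ge c\ \text{ if }|\cos x_1|\ge\tfrac12 .
\end{equation}

Next we show that $\ell\le C$ for small $\epsilon$. Otherwise there are such segments with $\epsilon\to0$ and $\ell\to\infty$. Passing to a limit modulo $2\pi\mathbb Z^2$, we find a ray $x+t\tau$, $t\ge0$, along which $W$ is non-increasing. By recurrence of translations of the torus, there are $t_i\to\infty$ with $t_i\tau\to0$ modulo $2\pi\mathbb Z^2$. So $W$ is constant on the ray, a contradiction.

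Let $f$ be the profile of $[x,y]$ and put $S(t):=\sum_{j=1}^K|f^{(j)}(0)|t^j$. By \eqref{eq:nondeg} and $\ell\le C$, we have $S(t)\ge ct^K$ for $0\le t\le\ell$, and $S(\ell)\ge c\ell^4$ if $|\cos x_1|\ge1/2$. On $[0,\ell]$ we have $|f-f(0)|\le\delta$. Taylor's formula and the equivalence of norms on polynomials of degree at most $K$ give
\[
S(t)\le C(\delta+t^{K+1}),\qquad 0\le t\le\ell .
\]
If $t$ is at most a small constant $t_0$, the last term is absorbed by the left-hand side, and $S(t)\le C\delta$. Taking $t=\min\{\ell,t_0\}$ and using $S(\ell)\le(\ell/t)^KS(t)$, we get $S(\ell)\le C\delta$. This proves (i) and (ii).

Finally, Taylor's formula gives $\ell^2|f''|\le C(S(\ell)+\ell^{K+1})\le C\delta$ on $[0,2\ell]$. Since $f'(\ell)\le0$, item (iii) follows.
\end{proof}

\begin{theorem}\label{th:low2}
Assume {\rm(R2)}, and let $n\ge2$ and $p\ge1$. There is $c>0$ such that, for all sufficiently small $\epsilon$, the function \eqref{eq:valley}, regarded as an element of $\F_{n,p}$, satisfies $N_\epsilon(\phi)\ge c\,\epsilon^{-4/3}$.
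\end{theorem}
\begin{proof}
Now $C$ denotes constants that depend only on $p,\lambda_{-1},\rho$ and the data in (R2). Consider a run with $\|\nabla\phi(x^N)\|\le\epsilon$. By \eqref{eq:slab}, $|x^N_1|>R$. Put $\ell_k:=\|(d^k_1,d^k_2)\|$ and $\delta_k:=\phi(x^k)-\phi(y^k)$. By Proposition~\ref{pr:nec}, Lemma~\ref{le:valley} applies to the projection of $[x^k,y^k]$ on the first two coordinates.

Let $Z:=\pi\mathbb Z+[-1/2,1/2]$. Let $s_k$ be the measure of the part of $Z$ between $x^k_1$ and $x^{k+1}_1$. Then
\begin{equation}\label{eq:progress}
s_k\le\Lambda\ell_k,\qquad \sum_{k<N}s_k\ge R/\pi-1 .
\end{equation}
We claim that $s_k\le C\delta_k^{1/4}$. Suppose $s_k>0$. If $\Lambda\ell_k\le1/2$, then $x^k_1$ is within distance $1$ of $\pi\mathbb Z$, and Lemma~\ref{le:valley}(ii) applies. Otherwise $\ell_k^4\le(2\Lambda)^{K-4}\ell_k^K$, and Lemma~\ref{le:valley}(i) applies. This proves the claim.

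Choose $\lambda_*\in(0,1]$ with $C_0\lambda_*^2\le1/2$, and then $k_0$ with $\omega_k\le\rho\lambda_*^2/2$ for all $k\ge k_0$. The indices $k<k_0$ contribute at most $k_0\Lambda C_0$ to $\sum s_k$. Since $(\lambda_k)$ is non-increasing, the other indices $k<N$ form two blocks of consecutive integers, possibly empty. We have $\lambda_k>\lambda_*$ on the first block $\mathcal K_1$ and $\lambda_k\le\lambda_*$ on the second block $\mathcal K_2$.

For $k\in\mathcal K_1$, the test \eqref{eq:ls} gives
\[
\tfrac12\rho\lambda_*^2\|d^k\|^2\le\phi(x^k)-\phi(x^{k+1})+\big(\nu_k-\omega_k\|d^k\|^2\big)_+ .
\]
By (R2) and $|\phi|\le1/2$, we get $\sum_{\mathcal K_1}\ell_k^2\le C\sqrt N$. The Cauchy--Schwarz inequality yields $\sum_{\mathcal K_1}s_k\le CN^{3/4}$.

For $k\in\mathcal K_2$, Lemma~\ref{le:valley}(iii) gives $\phi(x^{k+1})\le\phi(x^k)-\delta_k/2$, whatever the tolerance. Hence $\sum_{\mathcal K_2}\delta_k\le2$. The claim and H\"older's inequality yield $\sum_{\mathcal K_2}s_k\le CN^{3/4}$.

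Together with \eqref{eq:progress}, these bounds give $1/(16\pi\epsilon)-1\le CN^{3/4}$, which proves the theorem.
\end{proof}

\section{Upper bounds: $g$ continuously differentiable}\label{sec:up}

We first show how to make nmBDCA follow a prescribed polygonal path. We then construct a path with few edges.

\subsection{From polygonal paths to decompositions}

\begin{proposition}\label{pr:real}
Let $\phi\in C^2(\R^n)$ have a bounded Hessian. Let $I_k=[x^k,y^k]$, $0\le k<N$, be a separable family of admissible segments. Then $\phi$ has a decomposition with $h\in C^\infty$ and $\nabla g$ Lipschitz such that $\nabla g(y^k)=\nabla h(x^k)$ for all $k<N$.
\end{proposition}
\begin{proof}
Consider first one segment $[x,y]$, with profile $f$. Choose orthonormal coordinates $(t,z)\in\R\times\R^{n-1}$ in which $x=0$ and $y=(\ell,0)$, and write $\nabla\phi(y)=(f'(\ell),v)$. By \eqref{eq:alpha}, $\int_0^\ell(f'')_-<-f'(\ell)$. So there is a polynomial $b$ with $b''>(f'')_-$ on $[0,\ell]$ and $\int_0^\ell b''=-f'(\ell)$. The function
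\[
\hat h(t,z):=b(t)-t\langle v,z\rangle/\ell+A\|z\|^2
\]
satisfies $\nabla\hat h(y)+\nabla\phi(y)=\nabla\hat h(x)$. On the segment, the $tt$-entries of $\nabla^2\hat h$ and $\nabla^2(\hat h+\phi)$ are $b''>0$ and $b''+f''>0$. For large $A$, both matrices are therefore positive definite there.

The segments are disjoint, so cut-off functions combine these local functions into one function $h_0\in C^\infty$ with compact support. It satisfies
\begin{equation}\label{eq:h0}
\nabla h_0(y^k)+\nabla\phi(y^k)=\nabla h_0(x^k),\qquad k<N .
\end{equation}
Moreover, $\nabla^2h_0$ and $\nabla^2(h_0+\phi)$ are uniformly positive definite on an open set $U\supset\bigcup_kI_k$.

It remains to convexify outside $U$ without changing \eqref{eq:h0}. Let $a_k$ be the separating affine functions. Choose thin ellipsoids $\mathcal E_k=\{e_k\le0\}\subset U$, with $e_k$ a strongly convex quadratic. We require that $I_k$ lie in the interior of $\mathcal E_k$ and that $a_k>a_j$ on $\mathcal E_k$ for $j\ne k$. Define the convex function
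\[
P_0(x):=\max\Big\{\|x\|^2-B,\ \max_k\big[a_k(x)+\eta\,e_k(x)_+\big]\Big\}.
\]
For small $\eta>0$ and large $B$, we have $P_0=a_k$ on $\mathcal E_k$ and $P_0=\|x\|^2-B$ outside a compact set. Outside $\bigcup_k\mathcal E_k$, the function $P_0$ agrees with a maximum of finitely many strongly convex quadratics, and this maximum is strongly convex.

Let $P$ be the convolution of $P_0$ with a smooth non-negative kernel of integral one and sufficiently small support. Then $P$ is smooth and convex with a bounded Hessian. Its gradient is constant on each $I_k$, and $\nabla^2P$ is uniformly positive definite outside $U$. Since $\nabla^2h_0$ and $\nabla^2\phi$ are bounded, the functions $h:=h_0+A'P$ and $g:=\phi+h$ have all the stated properties for large $A'$.
\end{proof}

The edges of a polygonal path need not be separable. However, Proposition~\ref{pr:real} imposes nothing on the gaps between $y^k$ and $x^{k+1}$, so the boost can step over the points at which we cut the edges.

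\begin{lemma}\label{le:follow}
Assume {\rm(R1)}, and let $\phi\in C^2(\R^n)$. Consider a polygonal path with vertices $z^0=x^0,\dots,z^M$. Suppose that finitely many marks, including the vertices, cut it into $J$ admissible segments. Suppose also that, for some $\gamma>0$, the profile of each edge satisfies $f'(t)\le-\gamma t$ along that edge. Then there are
\[
N\le J+1+\big(\log_{1/\zeta}(\rho\lambda_{-1}/\gamma)\big)_+
\]
and points $y^0,\dots,y^{N-1}$ such that Step~2, applied with these points, leads from $x^0$ to $x^N=z^M$. The segments $I_k=[x^k,y^k]$ are admissible and pairwise disjoint. Each lies in one edge and contains no mark, except possibly the initial vertex of that edge.
\end{lemma}
\begin{proof}
The path is simple, because $\phi$ decreases strictly along it. Suppose that $x^k\ne z^M$ is a vertex or an unmarked point of the path, and let $u$ be the next mark. Put
\[
y^k:=x^k+(u-x^k)/(1+\theta),
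\]
so that $y^k+\theta d^k=u$. If $u$ is a vertex, take $\theta=\lambda_{k-1}$. Otherwise take $\theta\in(\zeta\lambda_{k-1},\lambda_{k-1})$, so close to $\lambda_{k-1}$ that the first trial point lies strictly between $u$ and the following mark.

All trial points lie on the current edge, and $y^k$ is at distance at least $\|d^k\|$ from its initial vertex. Thus
\[
\phi(y^k+\lambda d^k)\le\phi(y^k)-\gamma\lambda\|d^k\|^2,\qquad 0\le\lambda\le\lambda_{k-1},
\]
and every trial value $\lambda\le\gamma/\rho$ is accepted.

If the first trial is accepted, the iteration completes one of the $J$ segments. Otherwise $x^{k+1}$ lies strictly between $y^k$ and $u$. In that case $\lambda_{k-1}>\gamma/\rho$ and $\lambda_k\le\zeta\lambda_{k-1}$, which can happen at most $1+(\log_{1/\zeta}(\rho\lambda_{-1}/\gamma))_+$ times. In both cases $x^{k+1}$ is again a vertex or an unmarked point. The assertions on $I_k$ follow because $y^k$ lies strictly before both $u$ and $x^{k+1}$.
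\end{proof}

\subsection{Descent rays of cubic polynomials}

Fix $r>0$. For a polynomial $m$ on $\R^n$, let
\[
V(m):=\{d:\ \|d\|\le r,\ t\mapsto m(td)\text{ is non-increasing on }[0,1]\},\qquad m^*:=\min_{V(m)}m .
\]
The set $V(m)$ is compact and contains $0$.

\begin{lemma}\label{le:ray}
Suppose that $\deg m\le3$ and that $V(m)$ contains no critical point of $m$. Then every minimizer of $m$ on $V(m)$ has norm $r$.
\end{lemma}
\begin{proof}
Since $\nabla m(0)\ne0$, we have $m^*<m(0)$. Suppose that a minimizer $d$ has $\|d\|<r$, and put $\psi(t):=m(td)$. The polynomial $\psi'$ is non-zero, has degree at most two, and is non-positive on $[0,1]$. By minimality it changes sign at $1$. Hence $\psi'(t)=(t-1)l(t)$, where $l$ is affine, $l(1)>0$ and $l(0)\ge0$.

If $l(0)=0$, then $\psi(t)=\psi(0)+a(t^3/3-t^2/2)$ with $a>0$. Thus $-d\in V(m)$ and $m(-d)<m(d)$, a contradiction.

If $l(0)>0$, then $l>0$ on $[0,1]$. For $u$ near $d$, the polynomial $t\mapsto\langle\nabla m(tu),u\rangle$ has a simple root $t(u)$ near $1$, which depends smoothly on $u$, and it is negative on $[0,t(u))$. So $t(u)u\in V(m)$, and $u\mapsto m(t(u)u)$ has a local minimum at $d$. Its gradient there is $\nabla m(d)+\psi'(1)\nabla t(d)=\nabla m(d)$. Hence $d$ is a critical point, again a contradiction.
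\end{proof}

\begin{remark}
The lemma fails in degree four. Take Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$, with the origin moved to $(-1,1)$. Its only critical point $(1,1)$ cannot be reached by a straight descent. By coercivity, $V(m)$ does not meet the sphere of radius $r$ when $r$ is large.
\end{remark}

The next lemma says that, beyond a point that is lower than all of $V(m)$, a cubic keeps descending at a definite rate.

\begin{lemma}\label{le:hidden}
Suppose that $\deg m\le3$, $\|u\|\le r$ and $m(u)<m^*$. Then $\psi(t):=m(tu)$ satisfies
\[
\psi'(t)\le m(u)-m^*\quad\text{for }t\ge1,\qquad \psi'(t)\le m(u)-m(0)\quad\text{for }t\ge2 .
\]
\end{lemma}
\begin{proof}
If $\bar t$ minimizes $\psi$ on $[0,1]$, then $\bar tu\notin V(m)$. So there are $0<t_1<t_2<\bar t$ with $\psi'(t_1)>0>\psi'(t_2)$. Write $\psi(t)=\psi(0)+at+bt^2+ct^3$.

If $c\ge0$, then $\psi'$ is convex, and hence positive on $(-\infty,t_1]$. Thus $a>0$ and $-u\in V(m)$. But $m(-u)=m(u)-2(a+c)<m^*$, which is impossible.

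Therefore $\psi'$ is a concave quadratic, with roots $t_-<t_1<t_+<1$. The function $\psi$ is non-increasing on $[0,\max\{t_-,0\}]$ and then increases until $t_+$. So $\psi(t_+)\ge m^*$. Since $\psi'$ is negative and decreasing after $t_+$, for $t\ge1$ we get
\[
\psi'(t)\le\psi'(1)\le\psi(1)-\psi(t_+)\le m(u)-m^* .
\]
The axis of the parabola $\psi'$ lies to the left of $1$. Hence every $t\ge2$ is farther from this axis than every point of $[0,1]$, and $\psi'(t)\le\min_{[0,1]}\psi'\le\psi(1)-\psi(0)$.
\end{proof}

\subsection{Iteration-complexity bounds}

Let $q\in\{1,2,3\}$, $\phi\in\F_{n,q}$ and $0<\epsilon\le1$. Set
\[
r:=(\epsilon/4)^{1/q},\qquad \mu:=r^{q-1},\qquad E:=\mu r^2/3=\tfrac13(\epsilon/4)^{(q+1)/q}.
\]
Let $T_x(d)$ be the Taylor polynomial of degree $q$ of $d\mapsto\phi(x+d)$ at $0$, and define
\[
m_x(d):=T_x(d)+\mu\|d\|^2,\qquad G(x):=\phi(x)-m_x^*+E\ \ge E .
\]
The difference $\beta_x(d):=m_x(d)-\phi(x+d)$ vanishes at $0$ together with its gradient. Taylor's formula gives
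\begin{equation}\label{eq:model}
\mu I\preceq\nabla^2\beta_x(d)\preceq3\mu I,\qquad\|d\|\le r .
\end{equation}

\begin{lemma}\label{le:edge}
If $\|\nabla\phi(x)\|>\epsilon$, there is a segment $[x,x^+]$ of length at most $2r$ such that:
\begin{enumerate}
\item[(i)] $\|\nabla\phi(x^+)\|<\epsilon$ or $\phi(x^+)<\phi(x)-G(x)$;
\item[(ii)] it splits into two admissible segments, and its profile satisfies $f'(t)\le-\mu t/2$ along it.
\end{enumerate}
\end{lemma}
\begin{proof}
If $V(m_x)$ contains a critical point $d$ of $m_x$, then \eqref{eq:model} gives $\|\nabla\phi(x+d)\|\le3\mu r<\epsilon$. Otherwise let $d$ minimize $m_x$ on $V(m_x)$. By Lemma~\ref{le:ray}, $\|d\|=r$, and so $\phi(x+d)\le m_x^*-\mu r^2/2<\phi(x)-G(x)$. In both cases $d\ne0$, and $x+d$ satisfies (i).

Let $\ell$, $\tau$ and $f$ be the length, direction and profile of $[x,x+d]$, and put $\psi(t):=m_x(t\tau)$. On $[0,\ell]$ we have
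\[
f''\le\psi''-\mu,\qquad f'(t)\le\psi'(t)-\mu t\le-\mu t .
\]
Since $\psi''$ is affine, we can split $[0,\ell]$ into two non-degenerate intervals on which it does not change sign. Let $[a,b]$ be one of them. If $\psi''\le0$ there, the quantity \eqref{eq:alpha} for this interval equals $f'(a)$. Otherwise it is strictly less than $\psi'(a)+\int_a^b\psi''=\psi'(b)\le0$. So $x^+=x+d$ satisfies (ii), unless $f'(0)=0$.

If $f'(0)=0$, then $\psi'(0)=0$ and $\psi'\le0$ force $\psi''\le0$ on the first interval. Hence $f''\le-\mu$ there. Take $x^+=x+d-\eta\nabla\phi(x)$ with $\eta>0$ small, and split the new segment in the same ratio. Its profile has $f'(0)<0$, and $f''<-\mu/2$ on the first part. On the second part, admissibility and $f'(t)<-\mu t/2$ persist by continuity. Item (i) persists as well, since its inequalities are strict.
\end{proof}

The gain $G$ at least doubles whenever the path returns near an earlier vertex.

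\begin{lemma}\label{le:double}
If $\|x'-x\|\le r/10$ and $\phi(x')\le\phi(x)-G(x)$, then $G(x')\ge2G(x)$.
\end{lemma}
\begin{proof}
Put $u:=x'-x$, $\psi(t):=m_x(tu)$ and $\tilde\psi(t):=m_{x'}(tu)$. We have $\mu\|u\|^2\le0.03E$. By \eqref{eq:model},
\[
m_x(u)\le\phi(x')+0.045E\le m_x^*-0.955E .
\]
Also by \eqref{eq:model}, for $0\le t\le5$,
\[
\tilde\psi'(t)\le\langle\nabla\phi(x'+tu),u\rangle+3\mu\|u\|^2t\le\psi'(1+t)+0.45E .
\]
Lemma~\ref{le:hidden} now gives $\tilde\psi'\le-E/2$ on $[0,5]$, and $\tilde\psi'\le-G(x)+E/2\le-G(x)/2$ on $[1,5]$. Hence $5u\in V(m_{x'})$ and $G(x')\ge\tilde\psi(0)-\tilde\psi(5)\ge2G(x)$.
\end{proof}

\begin{theorem}\label{th:up}
Assume {\rm(R1)}, and let $n,p,q$ be as in Theorem~\ref{th:main}. There is $C=C(n,p)$ with the following property. For every $\phi\in\F_{n,p}$ and $0<\epsilon\le1$, there is a decomposition with $h\in C^\infty$ and $\nabla g$ Lipschitz for which nmBDCA reaches $\|\nabla\phi(x^N)\|\le\epsilon$ with
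\[
N\le C\epsilon^{-(q+1)/q}+\big(\log_{1/\zeta}(8\rho\lambda_{-1}\epsilon^{-2})\big)_+ .
\]
\end{theorem}
\begin{proof}
If $\|\nabla\phi(0)\|\le\epsilon$, take $h=\|x\|^2$. Otherwise we construct a marked path as in Lemma~\ref{le:follow}, with $\gamma=\epsilon^2/8$ and $J=O(\epsilon^{-(q+1)/q})$, that ends at a point where $\|\nabla\phi\|\le\epsilon$. We also show that the resulting segments $I_k$ are separable. This suffices: under the decomposition of Proposition~\ref{pr:real}, Step~1 at $x^k$ returns $y^k$. By (R1) and induction, nmBDCA then generates exactly the points of Lemma~\ref{le:follow}.

\emph{The case $n=1$.} By symmetry, assume $\phi'(0)<-\epsilon$. Let $z^1>0$ be the first point with $\phi'(z^1)=-\epsilon$. Since $\phi(0)-\inf\phi\le1$, this point exists and $z^1\le1/\epsilon$. The path is the single edge $[0,z^1]$, on which $\phi'(t)\le-\epsilon\le-\epsilon^2t$.

Cut the edge into $\lceil z^1/r_1\rceil$ intervals of length at most $r_1:=(\epsilon/2)^{1/p}$. On each of them, the Taylor polynomial $T$ of degree $p$ at the left endpoint satisfies $|\phi''-T''|\le r_1^{p-1}$. Cut each interval into at most $p$ parts on which $T''$ does not change sign. On each part, one of the two expressions in \eqref{eq:alpha} is at most $-\epsilon+r_1^p<0$. So all parts are admissible, and $J\le p(1+1/(\epsilon r_1))$. Disjoint compact intervals are separable by Lemma~\ref{le:sep}(i).

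\emph{The case $n\ge2$: the path.} Here $q\le3$ and $\phi\in\F_{n,q}$. Start from $z^0=0$, and let $z^{j+1}$ be given by Lemma~\ref{le:edge} as long as $\|\nabla\phi(z^j)\|>\epsilon$. Since $G\ge E$, the process ends at some $z^M$. Every edge but the last satisfies the second alternative in Lemma~\ref{le:edge}(i), so
\begin{equation}\label{eq:sumG}
\sum_{j\le M-2}G(z^j)\le1 .
\end{equation}
The slope condition of Lemma~\ref{le:follow} holds because $\mu/2\ge\epsilon/8\ge\gamma$. Since $\phi$ decreases strictly along the path, non-consecutive edges are disjoint, and consecutive edges meet only at their common vertex.

\emph{Counting the edges that meet a cube.} Take a grid of closed cubes of diameter $r/10$, translated so that no vertex of the path lies on a grid hyperplane. Let $v_Q$ be the number of the points $z^0,\dots,z^{M-2}$ in the cube $Q$. By Lemma~\ref{le:double}, the $i$-th of these points has $G\ge2^{i-1}E$. Hence \eqref{eq:sumG} gives $\sum_Q(2^{v_Q}-1)\le1/E$. Since $v^3\le5(2^v-1)$ for all integers $v\ge0$, we get $\sum_Qv_Q^3\le5/E$. If $\bar v_Q$ also counts $z^{M-1}$, then $\sum_Q\bar v_Q^3\le1+40/E$.

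Let $b_Q$ be the number of edges that meet $Q$. Each such edge starts in a cube within distance $2r$ of $Q$. The number $D$ of these cubes depends only on $n$. By H\"older's inequality,
\begin{equation}\label{eq:cubes}
\sum_Qb_Q^3\le D^3\sum_Q\bar v_Q^3\le D^3(1+40/E).
\end{equation}

\emph{The marks.} For each cube $Q$ and each pair of non-consecutive edges that meet $Q$, choose a hyperplane that strictly separates the two edges and contains no vertex of the path. Let $\mathcal H_Q$ be the set of these hyperplanes. Mark the vertices, the splitting points from Lemma~\ref{le:edge}(ii), and the points of the path on the boundaries of the cubes. For each $Q$, mark also the points of the path in $Q$ that lie on a hyperplane of $\mathcal H_Q$.

No edge is contained in a grid hyperplane or in a hyperplane of $\mathcal H_Q$. So an edge meets $\partial Q$ at most twice and each member of $\mathcal H_Q$ at most once. The marks cut the path into $J$ admissible segments, where by \eqref{eq:cubes}
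\[
J\le2M+\sum_Q\big(2b_Q+\tfrac12b_Q^3\big)\le5\sum_Qb_Q^3=O(\epsilon^{-(q+1)/q}).
\]

\emph{Separability.} The segments $I_k$ contain no marks other than vertices. So each lies in the interior of a cube $Q$ and in an open cell of $\mathcal H_Q$. Group them first by cube and then by cell. By Lemma~\ref{le:sep}, it suffices to separate the segments of one such group.

By the choice of $\mathcal H_Q$, these segments belong to one edge or to two consecutive edges. In the latter case, those of the first edge lie in a compact subsegment that omits the common vertex. A hyperplane strictly separates this subsegment from the second edge. Finally, disjoint segments of one edge are separated by hyperplanes orthogonal to that edge. Another application of Lemma~\ref{le:sep} completes the proof.
\end{proof}

\begin{remark}
The dimension enters only through the number $D$ in \eqref{eq:cubes}. By \eqref{eq:sumG}, for every $\phi\in\F_{n,3}$ and $0<\epsilon\le1$, a strictly descending polygonal path with at most $1+3(4/\epsilon)^{4/3}$ edges joins $0$ to a point where $\|\nabla\phi\|\le\epsilon$. This count does not depend on $n$.
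\end{remark}

\section{Conclusions}

We have found the worst-case order of the iteration count of nmBDCA under the best decomposition of a smooth objective, in fixed dimension and under (R1) and (R2). For $n\ge2$, the choice of decomposition lowers the exponent $2$ of \cite{FSS} to $3/2$ when $p=2$ and to $4/3$ when $p\ge3$. Neither non-differentiable components nor the non-monotone searches covered by (R2) lower it further.

Three questions remain open. Our upper bound has a constant that depends on $n$, and we do not know whether the order $\epsilon^{-4/3}$ holds uniformly in the dimension. We also do not know whether one decomposition can attain this order for all initial points. Finally, Theorem~\ref{th:low2} allows tolerances whose partial sums grow like $\sqrt N$, and it would be interesting to decide whether larger ones can give an exponent below $4/3$.

\end{document}
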